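# Asynchronous Optimization with Heterogeneous Regularizations and Normalizations: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that optimize asynchronously must compute with outdated information. Hochhaus and Hale asserted that arbitrary positive Tikhonov regularizations, chosen independently by the agents, make block gradient descent converge under unbounded delays, at a geometric rate in a weighted block-maximum norm. That assertion is false, so it cannot be proved at full strength. We give a three-agent quadratic problem on which convergence fails for every permitted stepsize. We then prove a corrected theorem by one triangle inequality and one induction. It keeps general convex costs, heterogeneous weights and norms, and the form of the original rate, but it requires each agent's regularized curvature to exceed its coupling to the others. For scalar blocks the corrected contraction factor is optimal.

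## I. Introduction

Sensor networks, communication systems and robot teams often divide an optimization problem among agents that cannot keep a common schedule. If delays are bounded, gradient methods converge once the stepsize is small relative to the bound [2, Ch. 7]. Without a delay bound, the classical tool is contraction in a block-maximum norm [3], [4], [5], or more generally a sequence of nested product sets [2, Ch. 6].

Hochhaus and Hale [1] sought to obtain such sets from regularization alone. Their Theorem 1 asserts that certain balls form a suitable sequence for any positive regularization parameters. Their Theorem 2 deduces a convergence rate from that property. However, strong convexity is known to be insufficient under unbounded delays [2, Sec. 6.3.2], and later papers assume diagonal dominance. The closest is by Ubl and Hale [6], who treat quadratic costs with unweighted Euclidean blocks. Block diagonal dominance is applied to time-varying convex costs in [7], and [8] observes that regularization can supply dominance.

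This paper disproves Theorem 1 of [1] and the convergence claim that rests on it. We replace that theorem with a true one, and we prove the conditional Theorem 2 of [1]. The convergence argument (Theorems 2 and 3 below) uses no Hessians, eigenvalues or matrix norms, and it cites no asynchronous convergence theorem. Hessians are needed only to evaluate its constants.

The ingredients are classical. The counterexample adapts the divergence example in [2, Sec. 6.3.2], and Lemma 1 is a variant of the Jacobian tests in [2, Sec. 3.1]. Centering a nonlinearity at the midpoint of its slopes is the conic-sector device of Zames [9]. Induction over rounds of fresh information goes back at least to [4], [5]. Our contribution is to combine these into a short correction of [1].

Sections II and III fix the problem and the update law. Section IV contains the counterexample, the corrected theorem and its sharpness. Section V revisits the routing example of [1], and Section VI concludes.

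## II. Regularization and Problem Statement

We use the setting of [1]. Agent $i\in[N]:=\{1,\dots,N\}$ controls a block $x_i\in X_i\subset\mathbb R^{n_i}$ of the vector $x\in X:=X_1\times\dots\times X_N$.

**Assumption 1.** Every $X_i$ is convex, compact and non-empty. △

**Assumption 2.** The cost is $f(x)=c(x)+\sum_i f_i(x_i)$, where $c$ and all $f_i$ are convex and $C^2$. △

Each agent selects a parameter $\alpha_i>0$, which gives the regularized cost
$$f_A(x):=f(x)+\tfrac12\sum_{i\in[N]}\alpha_i\|x_i\|_2^2 .$$
This function is strongly convex, so it has a unique minimizer $\hat x$ over $X$.

**Problem 1.** Compute $\hat x$ asynchronously, with an error bound in which each block has its own norm and weight. ◊

## III. Block-Based Update Law

At time $k$, agent $i$ holds a copy $x^i(k)$ of the whole vector, with $x^i(0)\in X$. It computes at the times in a set $K^i$, using a stepsize $\gamma>0$ and the map
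$$\theta_i(y):=P_i\big(y_i-\gamma\nabla_i f_A(y)\big).$$
In [1], $P_i$ is the identity. We treat both this *unprojected* law and the *projected* law, in which $P_i$ is the Euclidean projection onto $X_i$.

**Algorithm 1.** If $k\in K^i$, agent $i$ sets $x^i_i(k+1)=\theta_i(x^i(k))$. When a possibly delayed value of $x^j_j$ reaches agent $i\ne j$, it replaces $x^i_j$. All other entries keep their values. ⋄

For all $i,j$, including $i=j$, let $\tau^i_j(k)$ be the time of the computation that produced $x^i_j(k)$. Set $\tau^i_j(k)=-1$ if $x^i_j(k)$ is an initial value. In every other case,
$$x^i_j(k)=\theta_j\big(x^j(\tau)\big),\qquad \tau=\tau^i_j(k)<k. \tag{1}$$

**Assumption 3.** For all $i,j\in[N]$, we have $\tau^i_j(k)\to\infty$ as $k\to\infty$. △

When messages arrive in order, this is equivalent to Assumption 3 of [1]. The cycle count in [1] tacitly relies on such ordering, since a late message could otherwise restore an old error. Our formulation also allows reordered messages.

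## IV. Convergence of the Asynchronous Update Law

We first introduce the norm and the constants that govern convergence. We then disprove and correct the nested-set theorem, and finally derive the rate.

### A. Block-Maximum Norms and Slope Bounds

**Definition 1.** Given $w_i\ge1$ and $p_i\in[1,\infty]$, put
$$|u|_i:=\frac{\|u\|_{p_i}}{w_i}\quad(u\in\mathbb R^{n_i}),\qquad \|x\|_{\max}:=\max_{i\in[N]}|x_i|_i .$$

**Definition 2.** Let $\mu_i\le M_i$, and put $m_i=(M_i+\mu_i)/2$ and $r_i=(M_i-\mu_i)/2$. We call $\mu_i,M_i$ *slope bounds* for agent $i$ if, for all $y,z\in X$,
$$\big|\nabla_i f_A(y)-\nabla_i f_A(z)-m_i(y_i-z_i)\big|_i\le r_i\|y-z\|_{\max}. \tag{2}$$

For a single Euclidean block, (2) holds whenever $\mu_1I\preceq\nabla^2f_A\preceq M_1I$. With several blocks, slope bounds still exist, but coupling can make $\mu_i$ negative.

To compute them, let $H_{ij}(x)$ be the blocks of the *unregularized* Hessian $\nabla^2f(x)$, and measure coupling by
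$$\rho_i(x):=\sum_{j\ne i}\frac{w_j}{w_i}\,\|H_{ij}(x)\|_{p_j\to p_i},$$
where the norms are operator norms. If $p_i=2$, let $[\lambda_i(x),\Lambda_i(x)]$ be the smallest interval containing the eigenvalues of $H_{ii}(x)$. If $p_i\neq2$, let it be the smallest interval containing all the Gershgorin endpoints $h_{aa}\pm\sum_{b\ne a}|h_{ab}|$ of $H_{ii}(x)=(h_{ab})$.

**Lemma 1.** Under Assumptions 1 and 2, any numbers satisfying
$$\mu_i\le\alpha_i+\min_X(\lambda_i-\rho_i),\qquad M_i\ge\alpha_i+\max_X(\Lambda_i+\rho_i) \tag{3}$$
are slope bounds for agent $i$.

*Proof.* Fix $x\in X$ and let $S=H_{ii}+(\alpha_i-m_i)I$, a symmetric matrix. If $p_i=2$, then (3) bounds the moduli of its eigenvalues by $r_i-\rho_i$. Otherwise, (3) bounds its absolute row sums by $r_i-\rho_i$, and symmetry does the same for its column sums. In the second case we use Schur's inequality $\|S\|_p\le\|S\|_1^{1/p}\|S\|_\infty^{1-1/p}$. Either way, $\|S\|_{p_i}\le r_i-\rho_i$, and so for every $v$,
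$$\Big|Sv_i+\sum_{j\ne i}H_{ij}v_j\Big|_i\le(r_i-\rho_i)\|v\|_{\max}+\rho_i\|v\|_{\max}=r_i\|v\|_{\max}.$$
The vector on the left is the derivative of $\nabla_if_A(x)-m_ix_i$ in the direction $v$. Taking $v=y-z$ and integrating along the segment from $z$ to $y$ gives (2). ∎

### B. Nested Sets: Counterexample and Correction

Let $D_o:=\max_i\|x^i(0)-\hat x\|_{\max}$. For $q\in[0,1)$ and $s=0,1,\dots$, define
$$X(s):=\{y\in X:\|y-\hat x\|_{\max}\le q^sD_o\}, \tag{4}$$
with $q^0=1$. The property required of these sets in [1] is the following.

**Assumption 4.**

1. $X(s+1)\subset X(s)\subset X$ for all $s$.
2. $\bigcap_sX(s)=\{\hat x\}$.
3. Each $X(s)$ is a product $X_1(s)\times\dots\times X_N(s)$ with $X_i(s)\subset X_i$.
4. $\theta_i(y)\in X_i(s+1)$ for all $i$, all $s$ and all $y\in X(s)$. △

The sets (4) always satisfy items 1–3, with $X_i(s)=\{u\in X_i:|u-\hat x_i|_i\le q^sD_o\}$. Only item 4 is at issue.

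Let $L_i$ be the Lipschitz constant of $\nabla_if_A$, and let $L_{\max}=\max_iL_i$. Theorem 1 of [1] asserts that Assumption 4 holds for all $\gamma\in(0,2/L_{\max})$ and $\alpha_i\in(0,L_{\max})$, with
$$q=\max_{i\in[N]}\max\{|1-\gamma\alpha_i|,\ |1-\gamma L_i|\}. \tag{5}$$
The next problem meets all the standing hypotheses of [1], including uniqueness of the minimizer of $f$.

**Theorem 1 (Counterexample).** Let $N=3$, $X_i=[-1,1]$, $w_i=1$, $x^i(0)=(1,1,1)$, and
$$f_i(x_i)=\tfrac18x_i^2,\qquad c(x)=\tfrac12(x_1+x_2+x_3)^2,\qquad \alpha_i=\alpha\in(0,\tfrac34).$$
For every $\gamma\in(0,2/L_{\max})$, with or without projection, the sets (4) violate Assumption 4.4 for every $q\in[0,1)$. Moreover, there is a schedule with bounded delays and in-order messages under which no $x^i(k)$ converges to $\hat x$.

*Proof.* Here $\hat x=0$, $D_o=1$, and
$$\nabla_if_A(x)=hx_i+\sum_{j\ne i}x_j,\qquad h:=\tfrac54+\alpha<2 .$$
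The point $y=(1,-1,-1)$ lies in $X(0)$, but $\theta_1(y)=P_1(1+\gamma(2-h))\ge1>q$. This proves the first statement.

Varying only $x_i$ shows that $L_i\ge h$, so $|1-\gamma h|<1$. Let every agent compute at every time. Until the first communication, the unprojected law gives each agent's own block the values
$$z_k=-\frac2h+\Big(1+\frac2h\Big)(1-\gamma h)^k .$$
These are at most $1$ and tend to $-2/h<-1$. Let $T$ be the first index with $z_T\le-1$, and let all agents exchange their current blocks exactly at times $T,2T,\dots$.

Without projection, linearity gives $x^i(sT)=z_T^{\,s}(1,1,1)$. With projection, the values before time $T$ are unchanged and $z_T$ is replaced by $-1$. Symmetry under $x\mapsto-x$ then gives $x^i(sT)=(-1)^s(1,1,1)$. In both cases $\|x^i(sT)-\hat x\|_{\max}\ge1$ for all $s$. ∎

Because convergence itself fails, no other choice of sets or rate can rescue the assertion. One faulty step in [1] is its Lemma 1, which claims $\|B\|_{\max}\le\|B\|_2/\min_iw_i$ when all $p_i\ge2$. For $B=I$ and $w_i=2$, this reads $1\le\frac12$.

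The constraints cause a separate difficulty. If $X=[1,2]$ and $f(x)=x^2/2$, then $\hat x=1$, and an unprojected step from $\hat x$ leaves $X$. We therefore use the following condition. Corollary 1 will remove it for the projected law, at the cost of a constant factor.

**Assumption 5.** One of the following holds.

- (a) The law is projected, and for each $i$ either $p_i=2$ or $X_i$ is a box.
- (b) The law is unprojected, $D_o>0$, and $X$ contains the ball $\{y:\|y-\hat x\|_{\max}\le D_o\}$. △

**Theorem 2 (Corrected nested-set theorem).** Let Assumptions 1, 2 and 5 hold. Suppose that every agent has slope bounds with $\mu_i>0$, and let $0<\gamma<2/\max_iM_i$. Then
$$q:=\max_{i\in[N]}\max\{|1-\gamma\mu_i|,\ |1-\gamma M_i|\} \tag{6}$$
is less than $1$, and the sets (4) satisfy Assumption 4.

*Proof.* We have $q<1$ because $0<\gamma\mu_i\le\gamma M_i<2$.

Each $P_i$ is non-expansive in $|\cdot|_i$, since it is the identity, a coordinatewise clipping, or a Euclidean projection with $p_i=2$. Also, $\theta_i(\hat x)=\hat x_i$. In case (a) this is the first-order optimality condition over the product set $X$. In case (b), $\hat x$ is interior, so $\nabla f_A(\hat x)=0$.

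Let $y\in X(s)$. By (2),
$$\nabla_if_A(y)-\nabla_if_A(\hat x)=m_i(y_i-\hat x_i)+e,\qquad |e|_i\le r_iq^sD_o .$$
The triangle inequality gives
$$
\begin{aligned}
|\theta_i(y)-\hat x_i|_i&\le\big|(1-\gamma m_i)(y_i-\hat x_i)-\gamma e\big|_i\\
&\le\big(|1-\gamma m_i|+\gamma r_i\big)\,q^sD_o\\
&=\max\{|1-\gamma\mu_i|,|1-\gamma M_i|\}\,q^sD_o\ \le\ q^{s+1}D_o ,
\end{aligned}
$$
where we used $|a|+b=\max\{|a+b|,|a-b|\}$ for $b\ge0$. Finally, $\theta_i(y)\in X_i$, by projection in case (a) and by this estimate in case (b). Hence $\theta_i(y)\in X_i(s+1)$. ∎

### C. Convergence Rate

Put $k_0=0$, and let $k_{s+1}$ be the least time such that $\tau^i_j(k)\ge k_s$ for all $i,j$ and all $k\ge k_{s+1}$. These times are finite by Assumption 3, and they increase strictly because $\tau^i_j(k)<k$. The number of *communication cycles* completed by time $k$ is $\nu(k):=\max\{s:k_s\le k\}$, and it tends to infinity.

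For in-order messages this is the count used in [1]: a cycle ends once every agent has made a new computation whose result has reached all the others.

The next statement is Theorem 2 of [1]. It takes Assumption 4 as a hypothesis, so the counterexample does not affect it.

**Theorem 3.** Let Assumptions 1–3 hold, and suppose that the sets (4) satisfy Assumption 4 for some $q\in[0,1)$. Then, for all $i$ and $k$,
$$\|x^i(k)-\hat x\|_{\max}\le q^{\nu(k)}D_o . \tag{7}$$

*Proof.* We show by strong induction on $k$ that $x^i_j(k)\in X_j(\nu(k))$ for all $i,j$. Write $\tau=\tau^i_j(k)$.

If $\tau=-1$, then $\nu(k)=0$, and $x^i_j(k)$ is an initial value, which lies in $X_j(0)$. Otherwise $0\le\tau<k$, and the definition of cycles gives $\nu(\tau)\ge\nu(k)-1$. By (1), the induction hypothesis and Assumption 4.4,
$$x^i_j(k)=\theta_j\big(x^j(\tau)\big)\in X_j(\nu(\tau)+1)\subset X_j(\nu(k)).\qquad∎$$

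We can now solve Problem 1 in terms of the problem data.

**Corollary 1.** Let Assumptions 1–3 hold, let $M_i$ satisfy (3), and let $0<\gamma<2/\max_iM_i$.

1. *Arbitrary regularizations.* Suppose Assumption 5 holds and $\lambda_i\ge\rho_i$ on $X$ for all $i$. Then (7) holds for all choices of $\alpha_i>0$, with $q$ given by the original formula (5) and $M_i$ in place of $L_i$.
2. *Arbitrary costs.* Suppose Assumption 5 holds and $\alpha_i>\max_X(\rho_i-\lambda_i)$ for all $i$. Then (7) holds with $q$ given by (6) and $\mu_i=\alpha_i-\max_X(\rho_i-\lambda_i)$.
3. *Arbitrary sets and norms.* For the projected law, Assumption 5 may be dropped from items 1 and 2, provided that $\lambda_i,\Lambda_i,\rho_i,M_i$ are computed with Euclidean block norms and the right side of (7) is multiplied by $\bar n:=\max_in_i$.

*Proof.* Items 1 and 2 follow from Lemma 1 and Theorems 2 and 3, with $\mu_i=\alpha_i$ in item 1. For item 3, apply them with all exponents equal to $2$, where Assumption 5(a) is automatic. Then convert both sides of (7) using $\bar n^{-1/2}\|u\|_2\le\|u\|_{p_i}\le\bar n^{1/2}\|u\|_2$. ∎

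The proof of Theorem 2 handles one block at a time, so it also permits individual stepsizes $\gamma_i\in(0,2/M_i)$. For quadratic costs with $p_i=2$ and $w_i=1$, equality in (3) then recovers the stepsize range and rate of [6, Theorem 3].

The threshold in item 2 cannot be lowered in general. For the cost in Theorem 1 we have $\lambda_i=\frac54$ and $\rho_i=2$, so the threshold is $\alpha>\frac34$, while convergence fails for every $\alpha\in(0,\frac34)$. For scalar blocks, the factor (6) is also the best that can be inferred from the Hessian.

**Proposition 1.** Let Assumptions 1 and 2 hold, with every $X_i$ an interval of positive length. Take equality in (3), fix any $\gamma>0$, and define $q$ by (6). For each $q'<q$, one can add a linear term to $f$ and choose initial states so that the error after one cycle exceeds $q'D_o$.

*Proof.* The induced block-maximum norm of $J(x)=I-\gamma\nabla^2f_A(x)$ is its largest weighted absolute row sum,
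$$\max_i\big(|1-\gamma(\alpha_i+H_{ii}(x))|+\gamma\rho_i(x)\big).$$
Its maximum over $X$ is $\max_i\max\{1-\gamma\mu_i,\gamma M_i-1\}=q$. By continuity, there are an interior point $\bar x$ and a vector $v$ with $\|v\|_{\max}=1$ and $\|J(\bar x)v\|_{\max}>q'$.

Subtract $\nabla f_A(\bar x)^Tx$ from $f$. This preserves the Hessian and makes $\hat x=\bar x$. Start every agent at $\bar x+\varepsilon v$, so that $D_o=\varepsilon$, and perform one synchronous step and exchange. For small $\varepsilon>0$ no projection is active, and the error is $\varepsilon\|J(\bar x)v\|_{\max}+o(\varepsilon)>q'\varepsilon$. ∎

Thus, for scalar blocks, the conditions $\mu_i>0$ and $\gamma<2/M_i$ are necessary for a bound of the form (7) to hold with one factor below $1$ for all linear terms and initial states.

## V. Example

The corrected theorem covers the routing problem simulated in [1] on a suitable box. That problem has eight scalar flows, with
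$$f_i(x_i)=-100\log(1+x_i),\qquad c(x)=\tfrac1{20}\|Cx\|_2^2,$$
where $C$ is the edge–flow incidence matrix given by [1, Table I]. No constraint set is specified there. We keep the weights $w_i$ of [1], take $X_i=[0,4w_i/3]$, and use the projected law.

If flow $i$ uses $d_i$ edges, then
$$\lambda_i(x)=\Lambda_i(x)=\frac{100}{(1+x_i)^2}+\frac{d_i}{10},\qquad \rho_i=\frac{(C^TCw)_i}{10w_i}-\frac{d_i}{10}.$$

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $w_i$ | 12 | 8 | 6 | 7 | 6 | 10 | 9 | 10 |
| $d_i$ | 3 | 3 | 4 | 3 | 5 | 3 | 4 | 2 |
| $(C^TCw)_i$ | 70 | 95 | 115 | 103 | 128 | 76 | 84 | 78 |
| $\rho_i$, rounded up | 0.29 | 0.89 | 1.52 | 1.18 | 1.64 | 0.46 | 0.54 | 0.58 |
| $\min_X\lambda_i$, rounded down | 0.64 | 1.03 | 1.63 | 1.23 | 1.73 | 0.78 | 0.99 | 0.68 |

On $X$ we have $\lambda_i>\rho_i$ and $\Lambda_i+\rho_i<103$ for every $i$. Item 1 of Corollary 1 therefore applies to all positive regularizations, with $M_i=103+\alpha_i$. For $0<\gamma\le1/(103+\max_i\alpha_i)$, it gives (7) with $q=1-\gamma\min_i\alpha_i$.

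## VI. Conclusion

Positive regularization alone does not make block gradient descent converge under arbitrary delays, so the main assertion of [1] needs an additional hypothesis. Positive slope bounds provide one, and they reduce the proof to a triangle inequality and an induction. Arbitrarily small regularizations remain permissible for diagonally dominant costs, and every other convex $C^2$ cost is covered once each $\alpha_i$ exceeds an explicit threshold.
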